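\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\D}{\mathsf{D}}

\begin{document}
\title{\bf Generic absence of singular arcs for control-affine stochastic systems with model uncertainty and uncontrolled diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Singular optimal controls can be stable under perturbation in deterministic problems. We study whether this stability survives noise and model uncertainty. The control takes values in a cube and enters only the drift, affinely. One scalar Brownian motion drives a compact family of models, so the noise may be extremely degenerate. We prove two results, with genericity in the sense of Baire.

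First, suppose that the coefficients are smooth in all variables, including a finite-dimensional model parameter, that the control directions are constant and independent, and that the diffusion coefficient never vanishes and is constant along those directions. Then, for a $C^\infty$-generic running cost, every minimizer with quadratic growth is bang-bang, simultaneously for all initial states and all priors. For linear dynamics with uniformly convex running cost and convex terminal cost, growth is automatic, so the generic robust optimal control is bang-bang for every ambiguity set. This is false without noise.

Second, consider nonlinear, nonconvex problems depending only continuously on the model. For any given input, a generic perturbation of the dynamics and the cost, which includes a Gaussian price on that input, leaves no optimal control for which this input is almost surely singular on a time interval. No growth or nondegeneracy assumption is needed for this result.
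\end{abstract}

\bigskip
\noindent{\bf AMS subject classifications}. 93E20, 49K45, 49K35, 49J30

\bigskip
\noindent{\bf Key Words}. Stochastic optimal control, Model uncertainty, Singular control, Bang-bang principle, Genericity, Degenerate noise

\section{Introduction}

The maximum principle selects an optimal control by maximizing a Hamiltonian $H$. If the control ranges over $[-1,1]^m$ and $H$ is affine in it, the rule is
\[
\bar u_j(t)=\operatorname{sgn}\Sigma_j(t),\qquad \Sigma:=\partial_uH .
\]
It says nothing on the \emph{singular set} $\{\Sigma_j=0\}$. For ordinary differential equations this gap cannot be dismissed as exceptional. Singular arcs that satisfy suitable second-order conditions persist under small perturbations of the data \cite{Fel,PS}, and the generic theory \cite{BK,CJT} describes their structure.

Second-order conditions for singular \emph{stochastic} controls were obtained by Tang \cite{Tang} for uncontrolled diffusion and by Zhang and Zhang \cite{ZZ1,ZZ2} for controlled diffusion; see \cite{LZZ} for evolution equations. Jing \cite{Jing}, whose paper is our starting point, studied such conditions under the model uncertainty of Hu and Wang \cite{HW}. In that setting one control and one Brownian motion drive a family of states $x_\gamma$, $\gamma\in\Gamma$. Model $\gamma$ has cost $\mathcal J(u;\gamma)$, and one minimizes
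\[
J(u)=\sup_{\lambda\in\Lambda}\int_\Gamma\mathcal J(u;\gamma)\lambda(\dif\gamma),
\]
where $\Lambda$ is a set of priors. The switching function $\Sigma$ is then averaged over a reference measure $\lambda\in\Lambda$. Deterministic ensembles are treated in \cite{AMS,Sca}.

These works start from a singular optimal control. We consider the preceding question: \emph{does the singular case occur stably, as it does without noise, or does the maximum principle suffice for a typical problem?}

Bang-bang controls are known to be optimal in special stochastic problems, where symmetry or comparison theorems apply \cite{Ben,IW}. Model uncertainty raises two difficulties for a general answer. First, the joint state $(x_\gamma)_\gamma$ is degenerate even if every single model is uniformly elliptic. Section~\ref{sec:ex} gives two elliptic scalar models whose robust optimal control is singular at all times. Second, the reference measure cannot be assumed generic. It is chosen by an adversary after the data are fixed, from a set that may be infinite-dimensional.

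We show that a single Brownian motion nevertheless makes singular controls unstable, for systems in which the control enters only the drift, affinely. Our results are as follows.
\begin{itemize}
\item \emph{A generic bang-bang principle} (Theorem~\ref{thm:A}). Let the data be smooth, also in a finite-dimensional parameter $\gamma$. Let the control directions be constant and independent, and let the diffusion coefficient be nonzero and constant along them. For a $C^\infty$-generic running cost, every minimizer with quadratic growth has a singular set of measure zero. The dynamics are not perturbed, and one residual set serves all initial states and all priors. For linear dynamics with uniformly convex running cost and convex terminal cost, no growth assumption is needed (Corollary~\ref{cor:A}).
\item \emph{Instability of singular arcs in general} (Theorem~\ref{thm:B}). Let the vector fields be nonlinear, the costs nonconvex, and $\Gamma$ any compact metric space. Fix an input. In a class of perturbations of the dynamics and the cost, the problems whose optimal control is singular in that input on a prescribed time interval, or on a prescribed tube of Brownian paths, form a nowhere dense set.
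\end{itemize}
To our knowledge, no genericity result of this kind was available for degenerate noise, even for a single model. The two theorems do not combine into a bang-bang principle for all control-affine problems; Remark~\ref{rem:open} states what remains open.

We add some remarks on the methods. Deterministic genericity proofs differentiate $\Sigma=0$ many times and apply transversality to finitely many jets. Here this stops after two steps, because the martingale part $Q$ of the adjoint process is not known to be a semimartingale. For Theorem~\ref{thm:A} we use only the one extra identity that noise provides: the drift of $\Sigma$ has no martingale part on the singular set. A cost perturbation that oscillates in $x$ enters this identity through two derivatives, while it moves the optimal state through only one. The prior could still compensate. We exclude this by counting, in the spirit of the entropy comparisons in \cite{KT}: there are exponentially many well separated perturbations, but only subexponentially many distinguishable priors.

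Theorem~\ref{thm:B} rests on a stochastic form of the idea behind Goh's transformation \cite{Goh}. On a singular arc, noise injected along the control direction has a first-order effect on the cost that can be computed exactly. If the arc were stable, this formula could be integrated over an open set of problems. The resulting identity for the value contradicts the boundedness of the control.

The paper is organized as follows. Section~\ref{sec:pre} collects two facts from stochastic calculus. Section~\ref{sec:main} formulates the problem and states the results, and Section~\ref{sec:ex} gives an example. The two theorems are proved in Sections~\ref{sec:A} and~\ref{sec:B}. The appendix proves a technical lemma.

\subsection*{Notations}
Throughout, $W$ is a one-dimensional Brownian motion on $[0,T]$ and $\mathbb F=\{\mathcal F_t\}$ is its augmented natural filtration. We write $\mm=\dif t\otimes\mathbb P$, a measure of total mass $T$, and $\|\cdot\|_p$ for the norm of $L^p(\mm)$. For processes, ``a.e.'' refers to $\mm$. The second derivative of $\varphi$ in $x$, applied to vectors $y,z$, is $\partial_{xx}\varphi[y,z]$. We abbreviate $\int\chi\,\dif\lambda$ to $\lambda(\chi)$. A subset of a Fr\'echet space is \emph{residual} if its complement is a countable union of nowhere dense sets. Residual sets are dense, and a property that holds on one is called \emph{generic}.

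\section{Preliminaries in stochastic calculus}\label{sec:pre}

\begin{lem}\label{lem:zero}
Let $\dif X=\mu\,\dif t+\nu\,\dif W$ with $X(0)$ constant, where $\mu,\nu\in L^2(\mm)$ are $\mathbb F$-progressive. Then $\nu=0$ and $\mu=0$ a.e. on $\{X=0\}$.
\end{lem}

The assertion about $\nu$ follows from the occupation times formula \cite[Chapter VI]{RY}. The assertion about $\mu$ is evident on time intervals where $X$ vanishes. On general zero sets it depends on the filtration being Brownian, as sticky Brownian motion shows. We prove it in the appendix by the coupling method of Tsirelson \cite{Tsi}, which Warren \cite{War} applied to sticky Brownian motion. We claim no novelty for this lemma.

We also use the $L^p$ estimate for backward equations \cite{BDHPS}. Let $p>1$, let $A_1,A_2$ be bounded, and let $(P,Q)$ be the $L^p$ solution of $\dif P=-(A_1P+A_2Q+\zeta)\dif t+Q\,\dif W$. Then
\begin{equation}\label{eq:bsde}
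\E\Big[\sup_t|P(t)|^p+\Big(\int_0^T|Q|^2\dif t\Big)^{p/2}\Big]\le C\,\E\Big[|P(T)|^p+\Big(\int_0^T|\zeta|\dif t\Big)^p\Big],
\end{equation}
where $C$ depends only on $p$, $T$ and the bounds of $A_1,A_2$.

\section{Formulation and main results}\label{sec:main}

Consider the $\R^n$-valued states
\begin{equation}\label{eq:state}
\dif x_\gamma=\Big[b_\gamma(t,x_\gamma)+\sum_{j=1}^mu_j\,g^j_\gamma(t,x_\gamma)\Big]\dif t+\sigma_\gamma(t,x_\gamma)\dif W,\qquad x_\gamma(0)=x_0,
\end{equation}
and the costs
\[
\mathcal J(u;\gamma)=\E\Big[\int_0^Tf_\gamma(t,x_\gamma)\dif t+h_\gamma(x_\gamma(T))\Big],\quad
J(u;\lambda)=\int_\Gamma\mathcal J(u;\gamma)\lambda(\dif\gamma),\quad
J(u)=\sup_{\lambda\in\Lambda}J(u;\lambda).
\]
A \emph{prior} is a Borel probability measure on $\Gamma$. An \emph{optimal control} is a minimizer of $J$ over $\mathcal U$. The standing assumptions are:
\begin{description}
\item[(H1)] $\mathcal U$ is the set of $\mathbb F$-progressive processes with values in $[-1,1]^m$. The space $\Gamma$ is compact metric, and $\Lambda$ is a nonempty, convex, weakly closed set of priors.
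\item[(H2)] The functions $b,g^j,\sigma,f,h$ and their first two $x$-derivatives are continuous in $(\gamma,t,x)$. The first and second $x$-derivatives of $b,g^j,\sigma$ and the second $x$-derivatives of $f,h$ are bounded.
\end{description}

Put $V(\lambda)=\inf_uJ(u;\lambda)$, and call a maximizer of $V$ on $\Lambda$ a \emph{reference measure}. The following auxiliary fact is an instance of the classical purification idea \cite{DWW}: the early Brownian path can replace a coin toss.

\begin{prop}\label{prop:saddle}
Under \emph{(H1)} and \emph{(H2)}, the functions $\mathcal J(u;\cdot)$, $u\in\mathcal U$, are uniformly bounded and equicontinuous, and $\inf_uJ(u)=\max_\Lambda V$. Consequently, if $\bar u$ is optimal and $\lambda$ is a reference measure, then $\bar u$ minimizes $J(\cdot;\lambda)$ and $J(\bar u;\lambda)=J(\bar u)$.
\end{prop}

\begin{proof}
All moments of $\sup_t|x_\gamma(t)|$ are bounded uniformly in $(\gamma,u)$, and the coefficients are uniformly continuous for bounded $x$. Gronwall's inequality gives the first claim. Thus the closure $\mathcal R$ of $\{\mathcal J(u;\cdot)\}$ in $C(\Gamma)$ is compact, and $V$ is weakly continuous.

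We check that $\mathcal R$ is convex. Let $Y_\gamma(u)$ be the random cost, so that $\mathcal J(u;\gamma)=\E Y_\gamma(u)$. Given $u^1,u^2\in\mathcal U$ and $c\in(0,1)$, choose $A_\tau\in\mathcal F_\tau$ of probability $c$ and put $u^\tau=1_{(\tau,T]}(1_{A_\tau}u^1+1_{A_\tau^c}u^2)$. By pathwise uniqueness,
\[
Y_\gamma(u^\tau)=1_{A_\tau}Y_\gamma(1_{(\tau,T]}u^1)+1_{A_\tau^c}Y_\gamma(1_{(\tau,T]}u^2).
\]
As $\tau\downarrow0$, $Y_\gamma(1_{(\tau,T]}u^l)\to Y_\gamma(u^l)$ in $L^1$. Also $\E[Y_\gamma(u^l)|\mathcal F_\tau]\to\mathcal J(u^l;\gamma)$ in $L^1$, by Blumenthal's law. Hence $\mathcal J(u^\tau;\cdot)\to c\mathcal J(u^1;\cdot)+(1-c)\mathcal J(u^2;\cdot)$ pointwise, and therefore uniformly.

The minimax theorem \cite{Sion}, applied to the continuous bilinear pairing on the compact convex set $\mathcal R\times\Lambda$, gives the equality. Finally, $V(\lambda)\le J(\bar u;\lambda)\le J(\bar u)=V(\lambda)$.
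\end{proof}

The same proof applies to the perturbed problems introduced below.

Let $H_\gamma=\langle P,b_\gamma+\sum_ju_jg^j_\gamma\rangle+\langle Q,\sigma_\gamma\rangle-f_\gamma$. For a control $u$, the adjoint equation is
\begin{equation}\label{eq:adj}
\dif P_\gamma=-\partial_xH_\gamma(t,x_\gamma,u,P_\gamma,Q_\gamma)\dif t+Q_\gamma\dif W,\qquad P_\gamma(T)=-\partial_xh_\gamma(x_\gamma(T)).
\end{equation}
By \eqref{eq:bsde}, all moments of $\sup_t|P_\gamma|$ and $\int_0^T|Q_\gamma|^2\dif t$ are bounded uniformly in $(\gamma,u)$. The processes $x_\gamma,P_\gamma,Q_\gamma$ depend continuously on $\gamma$ in the corresponding norms. Their integrals over $\Gamma$ are therefore Bochner integrals, and they commute with It\^o integrals. The \emph{switching function} of $(u,\lambda)$ is
\[
\Sigma_j(t)=\int_\Gamma\partial_{u_j}H_\gamma\,\lambda(\dif\gamma)=\int_\Gamma\langle P_\gamma(t),g_\gamma^j(t,x_\gamma(t))\rangle\lambda(\dif\gamma).
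\]
By the usual duality \cite{YZ}, the derivative of $J(\cdot;\lambda)$ at $u$ in the direction $u'-u$ is $-\E\int_0^T\langle\Sigma,u'-u\rangle\dif t$. A minimizer thus satisfies $u_j=\operatorname{sgn}\Sigma_j$ a.e. on $\{\Sigma_j\neq0\}$.

\begin{defi}\label{def:sing}
An optimal control is \emph{singular in input $j$ on a set} $E\subset[0,T]\times\Omega$ if $\Sigma_j=0$ a.e. on $E$ for some reference measure. A control is \emph{bang-bang} if it belongs to $\{-1,1\}^m$ a.e.
\end{defi}

By Proposition~\ref{prop:saddle}, a singular optimal control in the classical sense of \cite{Jing,ZZ1} is singular in every input on all of $[0,T]\times\Omega$.

For the first theorem we assume in addition:
\begin{description}
\item[(H3)] (i) $\Gamma\subset\R^d$. The coefficients extend to $C^\infty$ functions of $(\gamma,t,x)\in\R^d\times[0,T]\times\R^n$ that obey the bounds in (H2). They and each of their derivatives are bounded by a polynomial in $|x|$.

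(ii) $g^j_\gamma=B^j_\gamma$ does not depend on $(t,x)$. For $\gamma\in\Gamma$, the vectors $B^1_\gamma,\dots,B^m_\gamma$ are linearly independent and $\partial_x\sigma_\gamma\,B^j_\gamma=0$ for all $j$.

(iii) $\sigma_\gamma(t,x)\neq0$ for all $\gamma\in\Gamma$ and all $(t,x)$.
\end{description}
Finite families of smooth models are included. The conditions on $\sigma$ hold for any smooth nonvanishing additive noise. No ellipticity or H\"ormander condition is imposed.

Let $\mathcal E$ be the Fr\'echet space of smooth functions $\eta_\gamma(t,x)$ on $\R^d\times[0,T]\times\R^n$ that are bounded together with each derivative. A superscript $\eta$ indicates that $f$ is replaced by $f+\eta$.

\begin{defi}\label{def:growth}
A control $\bar u$, with states $\bar x_\gamma$, \emph{minimizes $J^\eta(\cdot;\lambda)$ with quadratic growth} if there is $c>0$ such that
\begin{equation}\label{eq:growth}
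J^\eta(u;\lambda)-J^\eta(\bar u;\lambda)\ge c\,\D(u,\bar u)^2\qquad\text{for all }u\in\mathcal U,
\end{equation}
where
\[
\D(u,\bar u)^2=\E\int_0^T\Big|\int_0^t(u-\bar u)\dif s\Big|^2\dif t+\int_\Gamma\E\big|\partial_xh_\gamma(x_\gamma(T))-\partial_xh_\gamma(\bar x_\gamma(T))\big|^2\lambda(\dif\gamma).
\]
\end{defi}

Under (H3), $\D^2\le C\,\E[\int_0^T|v|^2\dif t+|v(T)|^2]$, where $v$ is the primitive of $u-\bar u$. So \eqref{eq:growth} asks for no more than growth in the Goh norm. This is the norm used in sufficient conditions for deterministic singular arcs \cite{ABDL}, and growth in it is compatible with singularity.

\begin{thm}\label{thm:A}
Let \emph{(H1)--(H3)} hold. There is a residual set $\mathcal G\subset\mathcal E$ with the following property. Let $\eta\in\mathcal G$, let $x_0\in\R^n$, and let $\lambda$ be any prior on $\Gamma$. If $\bar u$ minimizes $J^\eta(\cdot;\lambda)$ with quadratic growth, then
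\[
\Sigma_j\neq0\quad\text{and}\quad\bar u_j=\operatorname{sgn}\Sigma_j\qquad\text{a.e.},\quad j=1,\dots,m.
\]
\end{thm}

\begin{cor}\label{cor:A}
Let \emph{(H1)--(H3)} hold. Suppose that, for $\gamma\in\Gamma$, the functions $b_\gamma,\sigma_\gamma$ are affine in $x$, $h_\gamma$ is convex, and $\partial_{xx}f_\gamma\ge c_0I$ with $c_0>0$. Let $\eta\in\mathcal G$ satisfy $\sup|\partial_{xx}\eta|<c_0$. Then, for every $x_0$ and every $\Lambda$ as in \emph{(H1)}, the robust cost $J^\eta$ has a unique minimizer. It is bang-bang, and it is not singular in any input on any set of positive measure.
\end{cor}

In particular, these problems have an optimal control in the Brownian filtration also for the nonconvex control region $\{-1,1\}^m$.

We now drop (H3) and all growth or convexity assumptions. Fix an input $i$, write $g=g^i$, and assume:
\begin{description}
\item[(H4)] $\partial_tg$ exists, is continuous, and has at most linear growth in $x$. The fields $(\partial_xg)\sigma$ and $(\partial_xg)g$ satisfy the conditions imposed on $b$ in (H2).
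\end{description}
This holds for bilinear systems with smooth time dependence, and for smooth fields that are bounded with all their derivatives.

Let $\Theta$ be any Fr\'echet space of real progressive processes continuously embedded in $L^\infty(\mm)$. Let $\Phi$ be any Fr\'echet space continuously and densely embedded in $C(\Gamma)$. To a parameter
\[
p=(\theta,k,\phi)\in\mathcal P:=\Theta\times C^\infty[0,T]\times\Phi
\]
we associate the problem
\begin{equation}\label{eq:pert}
\left\{\begin{aligned}
&\dif x_\gamma=\Big[b_\gamma+\sum_ju_jg^j_\gamma+\theta(\partial_xg_\gamma)\sigma_\gamma+\tfrac12\theta^2(\partial_xg_\gamma)g_\gamma\Big]\dif t+(\sigma_\gamma+\theta g_\gamma)\dif W,\\
&\mathcal J^p(u;\gamma)=\E\Big[\int_0^T\big(f_\gamma(t,x_\gamma)+\xi_k\,u_i\big)\dif t+h_\gamma(x_\gamma(T))\Big]+\phi(\gamma),
\end{aligned}\right.
\end{equation}
where $x_\gamma(0)=x_0$ and $\xi_k(t)=\int_0^tk(t-s)\dif W(s)$. Thus $\theta$ is a noise level in the actuator, accompanied by an It\^o correction, $\xi_k$ is a Gaussian price of the input, and $\phi$ shifts the terminal costs by constants. No new Brownian motion is added, and $p=0$ is the original problem. The Hamiltonian is formed with the perturbed coefficients, so now $\Sigma_i=\int_\Gamma\langle P_\gamma,g_\gamma\rangle\lambda(\dif\gamma)-\xi_k$.

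\begin{thm}\label{thm:B}
Let \emph{(H1)}, \emph{(H2)} and \emph{(H4)} hold, and fix $x_0$ and $\Lambda$. Let $\psi\in\Theta$ be nonnegative and not zero. Then the set of $p\in\mathcal P$ for which \eqref{eq:pert} has an optimal control that is singular in input $i$ on $\{\psi>0\}$ is nowhere dense.
\end{thm}

\begin{cor}\label{cor:B}
Let the assumptions of Theorem~\ref{thm:B} hold.

\emph{(i)} Take $\Theta=C^\infty[0,T]$. For generic $p$, no optimal control is singular in input $i$ on $I\times\Omega$ for any nontrivial interval $I$. In particular, none is singular in the classical sense.

\emph{(ii)} Let $\Omega$ be Wiener space with the supremum norm, and let $\Theta$ be the Banach space of bounded Lipschitz non-anticipative functions on $[0,T]\times\Omega$. For generic $p$, no optimal control is singular in input $i$ on any nonempty open subset of $[0,T]\times\Omega$.
\end{cor}

\begin{rem}\label{rem:open}
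Theorem~\ref{thm:B} does not assert that an optimal control exists. It also does not exclude singular sets of positive measure with empty interior. We do not know whether Theorem~\ref{thm:A} holds without \eqref{eq:growth} or without \emph{(H3)(ii)}.

Controlled diffusion, which \cite{Jing} allows, is not treated here. In the convex class of Corollary~\ref{cor:A} it produces no further classically singular controls. Indeed, the second-order adjoint $P_{2,\gamma}(t)$ of \cite{Jing} is then negative definite for $t<T$. For a diffusion term $D_\gamma u\,\dif W$, the singularity condition $\int_\Gamma D_\gamma^\top P_{2,\gamma}D_\gamma\lambda(\dif\gamma)=0$ therefore forces $D_\gamma=0$ for $\lambda$-almost every $\gamma$.
\end{rem}

\section{Motivating example}\label{sec:ex}

Let $m=n=T=1$ and $\Gamma=\{-1,1\}$, and let $\Lambda$ contain all priors. For $\varepsilon\ge0$ consider
\[
\dif x_\gamma=u\,\dif t+\varepsilon\gamma\,\dif W,\quad x_\gamma(0)=0,\qquad
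\mathcal J^\eta(u;\gamma)=\E\int_0^1\big[x_\gamma^2+\eta_\gamma(t,x_\gamma)\big]\dif t .
\]
Let $\mathcal O\subset\mathcal E$ be the open set where the suprema of $|\partial_x\eta|$, $|\partial_{xx}\eta|$ and $|\partial_{tx}\eta|$ are less than $1/2$. For $\eta\in\mathcal O$, the proof of Corollary~\ref{cor:A} gives a unique optimal control, with quadratic growth. This holds for $\varepsilon=0$ as well.

\emph{Without noise, the singular arc is stable.} Let $\varepsilon=0$ and $\eta\in\mathcal O$, and let $\lambda$ be a reference measure. The function $F(t,x)=x^2+\int\eta_\gamma(t,x)\lambda(\dif\gamma)$ is strictly convex in $x$. Its minimizer $y(t)$ satisfies $|y|\le1/4$ and $|\dot y|\le1/3$. Every admissible state lies in $[-t,t]$ at time $t$. The projection of $y(t)$ onto this interval is $1$-Lipschitz in $t$, so it is the optimal state. It equals $y(t)$ for $t\ge1/4$. Hence
\[
\Sigma(t)=-\int_t^1\partial_xF(s,y(s))\dif s=0\quad\text{and}\quad|\bar u(t)|\le\tfrac13\qquad\text{on }[\tfrac14,1],
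\]
for \emph{every} $\eta\in\mathcal O$. So (H3)(iii) cannot be omitted.

\emph{With noise, singular controls still occur.} Let $\varepsilon>0$ and $\eta=0$, and put $v(t)=\int_0^tu\,\dif s$. The uniform prior $\lambda$ gives $J(u;\lambda)=\E\int_0^1v^2\dif t+\varepsilon^2/2$, while $\mathcal J(0;\pm1)=\varepsilon^2/2$. Thus $\bar u=0$ is optimal and $\lambda$ is a reference measure. Since $P_\gamma(t)=-2\varepsilon\gamma(1-t)W(t)$, we have $\Sigma\equiv0$, although both models are uniformly elliptic. So ``generic'' cannot be replaced by ``every''.

\emph{With noise, they are exceptional.} For each $\varepsilon>0$, however small, Corollary~\ref{cor:A} shows that the optimal control is bang-bang for a residual set of $\eta\in\mathcal O$.

\section{The proof of Theorem~\ref{thm:A}}\label{sec:A}

Assume (H1)--(H3). It suffices to treat one input $j$, and we write $B_\gamma=B^j_\gamma$ and $\Sigma=\Sigma_j$. Let $[\eta]_r$ be the supremum of $|\eta|$ and of its derivatives of order at most $r$ in $(\gamma,x)$. No time derivatives are included. For priors $\lambda,\lambda'$ put
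\[
\|\lambda-\lambda'\|_{-r}=\sup\big\{|\lambda(\varphi)-\lambda'(\varphi)|:\ \|\varphi\|_{C^r_b(\R^d)}\le1\big\}.
\]

\subsection{Technical lemmas}

Given $(\eta,x_0,\lambda,u)$, define
\begin{equation}\label{eq:Xi}
\begin{aligned}
\Xi_\gamma&=\langle Q_\gamma,\partial_xb_\gamma B_\gamma\rangle+\langle P_\gamma,\partial_{xx}b_\gamma[B_\gamma,\sigma_\gamma]\rangle-\partial_{xx}(f_\gamma+\eta_\gamma)[B_\gamma,\sigma_\gamma],\\
\Xi&=\int_\Gamma\Xi_\gamma\,\lambda(\dif\gamma),
\end{aligned}
\end{equation}
with all coefficients evaluated at $(t,x_\gamma(t))$. The first lemma is the constraint that noise imposes on a singular set.

\begin{lem}\label{lem:Xi}
$\Xi=0$ a.e. on $\{\Sigma=0\}$.
\end{lem}

\begin{proof}
By \eqref{eq:adj} and $\partial_x\sigma_\gamma B_\gamma=0$, the drift of $\Sigma$ is $-\Upsilon$, where
\[
\Upsilon=\int_\Gamma\big[\langle P_\gamma,\partial_xb_\gamma B_\gamma\rangle-\langle\partial_x(f_\gamma+\eta_\gamma),B_\gamma\rangle\big]\lambda(\dif\gamma).
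\]
Lemma~\ref{lem:zero} gives $\Upsilon=0$ a.e. on $\{\Sigma=0\}$. By It\^o's formula, $\Upsilon$ is an It\^o process with square integrable coefficients, and its $\dif W$-coefficient is $\Xi$. Now apply Lemma~\ref{lem:zero} to $\Upsilon$.
\end{proof}

The next lemma says that few priors can be told apart.

\begin{lem}\label{lem:prior}
Let $r\ge1$ be an integer.

\emph{(i)} For all $u\in\mathcal U$ and all priors $\lambda,\lambda'$,
\[
|J^\eta(u;\lambda)-J^\eta(u;\lambda')|+\Big\|\int_\Gamma\Xi_\gamma\,(\lambda-\lambda')(\dif\gamma)\Big\|_1\le C\|\lambda-\lambda'\|_{-r},
\]
where $C$ depends only on the data, on $r$, and on bounds for $|x_0|$ and $[\eta]_{r+3}$.

\emph{(ii)} For $0<\tau<1/2$, the priors can be divided into at most $\exp(C\tau^{-d}\log(1/\tau))$ classes of $\|\cdot\|_{-r}$-diameter at most $C\tau^r$, where $C=C(r,\Gamma)$.
\end{lem}

\begin{proof}
(i) Differentiate \eqref{eq:state} and \eqref{eq:adj} in $\gamma\in\R^d$, with $u$ fixed. Each derivative of $x_\gamma$ solves a linear equation with the bounded coefficients $\partial_xb_\gamma,\partial_x\sigma_\gamma$. Its source is bounded by a polynomial in $x_\gamma$ and its lower derivatives. By induction, the time supremum of each derivative has all moments bounded, uniformly in $(\gamma,u)$.

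Each derivative of $(P_\gamma,Q_\gamma)$ of order at most $r$ solves a linear backward equation with bounded coefficients. Its source is affine in the lower derivatives of $(P_\gamma,Q_\gamma)$, with coefficients whose time suprema have all moments bounded. So \eqref{eq:bsde} and H\"older's inequality apply inductively. Hence $\gamma\mapsto\mathcal J^\eta(u;\gamma)\in\R$ and $\gamma\mapsto\Xi_\gamma\in L^1(\mm)$ are bounded in $C^r_b$. Testing the second map against the unit ball of $L^\infty(\mm)$ proves (i).

(ii) Cover $\Gamma$ by $O(\tau^{-d})$ disjoint cubes of side $\tau$. For each cube, record to accuracy $\tau^{r+d}$ the moments of order less than $r$, about its center, of the restriction of the prior. There are at most $\exp(C\tau^{-d}\log(1/\tau))$ records. By Taylor's formula on each cube, priors with the same record are at distance $O(\tau^r)$.
\end{proof}

Call $(\eta,x_0,\lambda,u)$ a \emph{$K$-solution} if $|x_0|\le K$, $[\eta]_3\le K$, and $u$ minimizes $J^\eta(\cdot;\lambda)$ from $x_0$ with quadratic growth and constant $c=1/K$.

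For $\ell\in\R^n$, $N\ge1$, $\mathsf s\in\{\sin,\cos\}$ and $0\le\chi\in C_c^\infty(\R^d)$, put
\begin{equation}\label{eq:w}
w_\gamma(x)=\chi(\gamma)N^{-2}\,\mathsf s(N\langle\ell,x\rangle).
\end{equation}
Along a $K$-solution, put
\begin{equation}\label{eq:Delta}
\Delta_\gamma=\langle\ell,B_\gamma\rangle\langle\ell,\sigma_\gamma(t,x_\gamma)\rangle\,\mathsf s(N\langle\ell,x_\gamma\rangle),\qquad
\Delta=\int_\Gamma\chi(\gamma)\Delta_\gamma\,\lambda(\dif\gamma).
\end{equation}
Then $-\partial_{xx}w_\gamma[B_\gamma,\sigma_\gamma]=\chi(\gamma)\Delta_\gamma$, whereas $|\partial_xw_\gamma|\le|\ell|\chi(\gamma)/N$. The following estimate exploits this difference in size.

\begin{lem}\label{lem:pair}
Let $(\eta,x_0,\lambda,u)$ and $(\eta',x_0',\lambda',u')$ be $K$-solutions with $[\eta']_{r+3}\le R$. Let $a\in C^\infty[0,T]$, and suppose that
\[
\varrho:=|x_0-x_0'|+\|\lambda-\lambda'\|_{-r}+[\eta'-\eta-aw]_2\le1 .
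\]
Let $\Xi,\Delta$ belong to the first solution and $\Xi'$ to the second. Then
\begin{equation}\label{eq:pair}
\|\Xi'-\Xi-a\Delta\|_1\le\frac{C_0}{N}\lambda(\chi)\|a\|_\infty+C_1\sqrt\varrho .
\end{equation}
Here $C_0$ depends only on the data, $K$ and $\ell$, while $C_1$ may also depend on $r$ and $R$.
\end{lem}

\begin{proof}
The letters $C_0,C_1$ denote changing constants with these dependences. Let $x_\gamma$, $y_\gamma$ and $x'_\gamma$ be the states for $(x_0,u)$, $(x_0,u')$ and $(x_0',u')$ respectively. Let $\D=\D(u',u)$, computed with $x_0$ and $\lambda$, and put $e=\lambda(\chi)\|a\|_\infty/N$. The controls enter \eqref{eq:state} only through their primitives. Gronwall's inequality therefore gives, uniformly in $\gamma$,
\begin{equation}\label{eq:gron}
\|y_\gamma-x_\gamma\|_2\le C_0\D,\qquad\E\sup_t|x'_\gamma-y_\gamma|^2\le C_0\varrho^2 .
\end{equation}

By Lemma~\ref{lem:prior}(i), the cost functionals with data $(\eta',x_0',\lambda')$ and $(\eta+aw,x_0,\lambda)$ differ by at most $C_1\varrho$ on $\mathcal U$. Since $u'$ minimizes the first of them,
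\[
J^{\eta+aw}(u';\lambda)-J^{\eta+aw}(u;\lambda)\le C_1\varrho
\]
for the initial state $x_0$. Subtracting this from \eqref{eq:growth} gives
\[
\frac{\D^2}{K}\le\int_\Gamma\big\|a\,\big(w_\gamma(y_\gamma)-w_\gamma(x_\gamma)\big)\big\|_1\lambda(\dif\gamma)+C_1\varrho\le C_0e\,\D+C_1\varrho .
\]
Hence
\begin{equation}\label{eq:D}
\D\le C_0e+C_1\sqrt\varrho .
\end{equation}

Write $\delta x_\gamma=x'_\gamma-x_\gamma$, and similarly $\delta P_\gamma,\delta Q_\gamma$. The pair $(\delta P_\gamma,\delta Q_\gamma)$ solves a linear backward equation with the bounded coefficients $\partial_xb_\gamma(t,x_\gamma')^\top$ and $\partial_x\sigma_\gamma(t,x'_\gamma)^\top$. Since $[\eta']_3\le K$, its source satisfies
\[
|\zeta_\gamma|\le C_0\Big[(1+|P_\gamma|+|Q_\gamma|)|\delta x_\gamma|+\frac{\chi(\gamma)\|a\|_\infty}{N}+\varrho\Big].
\]
Apply \eqref{eq:bsde} with $p=3/2$. For the product term, use the Cauchy--Schwarz inequality in $t$ and H\"older's inequality in $\omega$, with $\frac16+\frac12=\frac23$. This yields
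\[
\|\delta P_\gamma\|_{3/2}+\|\delta Q_\gamma\|_{3/2}\le C_0\Big[\|\delta x_\gamma\|_2+\|\delta P_\gamma(T)\|_{L^2(\Omega)}+\frac{\chi(\gamma)\|a\|_\infty}{N}+\varrho\Big].
\]
By \eqref{eq:gron} and the definition of $\D$, the $\lambda$-integral of the right side is at most $C_0(\D+e+\varrho)$.

Finally, \eqref{eq:Xi} and $[\eta']_3\le K$ give
\[
|\Xi'_\gamma-\Xi_\gamma-a\chi(\gamma)\Delta_\gamma|\le Z_\gamma\big[(1+|P_\gamma|+|Q_\gamma|)|\delta x_\gamma|+|\delta P_\gamma|+|\delta Q_\gamma|+\varrho\big].
\]
Here $Z_\gamma$ is a polynomial in $\sup_t|x_\gamma|$ and $\sup_t|x_\gamma'|$, whose coefficients depend only on the data and $K$. By H\"older's inequality,
\[
\Big\|\int_\Gamma\Xi_\gamma'\,\lambda(\dif\gamma)-\Xi-a\Delta\Big\|_1\le C_0(\D+e+\varrho).
\]
By Lemma~\ref{lem:prior}(i), replacing $\lambda$ with $\lambda'$ in the integral costs at most $C_1\varrho$. Now use \eqref{eq:D}.
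\end{proof}

\subsection{The proof of Theorem~\ref{thm:A}}

\begin{proof}[The proof of Theorem~\ref{thm:A}]
We cover the exceptional costs by countably many sets and show that each is nowhere dense.

\textbf{Step 1: the sets.} Let $K\in\mathbb N$, $\ell\in\mathbb Q^n$ and $\delta\in\mathbb Q\cap(0,T)$. Put
\[
\kappa=\frac{\delta^2}{2T},\qquad\epsilon=\frac{\kappa}{4T},\qquad q=\lceil4^{1/\epsilon}\rceil,\qquad L=\Big\lceil\frac{2T}{\delta}\Big\rceil .
\]
With $C_0$ from Lemma~\ref{lem:pair}, fix an integer $N=N(K,\ell,\delta)$ such that
\begin{equation}\label{eq:N}
C_0\,q/N\le\delta\kappa/4 .
\end{equation}
For each open ball in $\R^d$ with rational center and radius, fix a smooth $\chi\ge0$ that is positive exactly on that ball. Take such a $\chi$, a function $\mathsf s\in\{\sin,\cos\}$ and a rational $\iota>0$. Let $F=F(K,\ell,\delta,\chi,\mathsf s,\iota)$ be the set of $\eta\in\mathcal E$ for which some $K$-solution $(\eta,x_0,\lambda,u)$ satisfies
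\begin{equation}\label{eq:G}
\lambda(\chi)\ge\iota\quad\text{and}\quad\mm(G)\ge\delta,\qquad\text{where }G:=\{\Sigma=0,\ |\Delta|\ge\delta\lambda(\chi)\}.
\end{equation}
There are countably many sets $F$.

\textbf{Step 2: they cover the exceptional costs.} Suppose that $u$ minimizes $J^\eta(\cdot;\lambda)$ with quadratic growth and that $\mm\{\Sigma=0\}>0$. This is a $K$-solution for some $K$. Choose $\gamma_0$ in the support of $\lambda$. At each $(t,\omega)$, both $B_{\gamma_0}$ and $\sigma_{\gamma_0}(t,x_{\gamma_0})$ are nonzero, so some rational vector is orthogonal to neither. Thus there are rational $\ell$ and $\delta>0$ with
\[
\mm\big\{\Sigma=0,\ |\langle\ell,B_{\gamma_0}\rangle\langle\ell,\sigma_{\gamma_0}(t,x_{\gamma_0})\rangle|\ge4\delta\big\}\ge4\delta .
\]
Take $N=N(K,\ell,\delta)$. Since $\max(|\sin|,|\cos|)\ge1/2$, one choice of $\mathsf s$ gives
\[
\mm\{\Sigma=0,\ |\Delta_{\gamma_0}|\ge2\delta\}\ge2\delta .
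\]
The map $\gamma\mapsto\Delta_\gamma\in L^1(\mm)$ is continuous. For a small enough ball containing $\gamma_0$, we therefore have $\lambda(\chi)>0$ and $\|\Delta/\lambda(\chi)-\Delta_{\gamma_0}\|_1\le\delta^2$. Markov's inequality gives \eqref{eq:G} for a suitable $\iota$.

\textbf{Step 3: many separated perturbations.} Suppose that some $F$ is dense in a nonempty open set. That open set contains $\{\eta:\|\eta-\eta_0\|_{C^s_b}<\epsilon_0\}$ for some $\eta_0\in\mathcal E$, $s\in\mathbb N$ and $\epsilon_0>0$. Let $M$ be a large integer. All constants below are independent of $M$.

At most $2^Mq^{(1-\epsilon)M}$ words in $\{1,\dots,q\}^M$ agree with a given word in more than $\epsilon M$ positions. Greedy selection therefore gives a set $\mathcal C$ of at least $(q^\epsilon/2)^M\ge2^M$ words, any two of which agree in at most $\epsilon M$ positions.

Fix $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\beta=1$ on an interval of length $1-\epsilon$. For $z\in\mathcal C$ put
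\[
a_z(t)=\alpha\sum_{l=1}^Mz_l\,\beta\Big(\frac{Mt}{T}-l+1\Big),\qquad\alpha=M^{-s-1}.
\]
For distinct $z,z'\in\mathcal C$,
\begin{equation}\label{eq:sep}
\|a_{z'}-a_z\|_\infty\le q\alpha,\qquad\big|\{t\in[0,T]:|a_{z'}(t)-a_z(t)|<\alpha\}\big|\le2\epsilon T=\kappa/2 .
\end{equation}
Let $w$ be given by \eqref{eq:w}. Since $\|a_zw\|_{C^s_b}\le C/M$, every $\eta_0+a_zw$ lies in the closure of $F$ when $M$ is large. Put $r=2d(2s+3)$ and choose $\eta_z\in F$ with
\[
[\eta_z-\eta_0-a_zw]_{r+3}\le M^{-2s-3}.
\]
The seminorm contains no time derivatives, so $[\eta_z]_{r+3}\le R:=[\eta_0]_{r+3}+q[w]_{r+3}+1$. For each $z$ choose a $K$-solution $(\eta_z,x_{0,z},\lambda_z,u_z)$ and its set $G_z$ as in \eqref{eq:G}.

\textbf{Step 4: counting.} Apply Lemma~\ref{lem:prior}(ii) with $\tau=M^{-1/(2d)}$, so that $\tau^r=M^{-2s-3}$. Also divide $\{|x_0|\le K\}$ into polynomially many sets of diameter at most $M^{-2s-3}$. The pairs $(x_0,\lambda)$ then fall into at most $\exp(C\sqrt M\log M)$ classes of diameter at most $CM^{-2s-3}$. Since $|\mathcal C|\ge2^M$, for large $M$ there are $L$ words whose pairs $(x_{0,z},\lambda_z)$ lie in one class.

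For these $L$ words put $S=\sum_z\mm(G_z)$. Then $S\ge L\delta\ge2T$. The Cauchy--Schwarz inequality, applied to $\sum_z1_{G_z}$, gives
\[
\sum_{z\ne z'}\mm(G_z\cap G_{z'})\ge\frac{S^2}{T}-S\ge\frac{S^2}{2T}\ge L^2\kappa .
\]
So two distinct words among them satisfy $\mm(G_z\cap G_{z'})\ge\kappa$.

Apply Lemma~\ref{lem:pair} to these two solutions, with $a=a_{z'}-a_z$. We have $\varrho\le CM^{-2s-3}=C\alpha^2/M$. By Lemma~\ref{lem:Xi}, $\Xi=\Xi'=0$ a.e. on $G_z\cap G_{z'}$. By \eqref{eq:sep}, $|a|\ge\alpha$ on a part of this set of measure at least $\kappa/2$. Therefore \eqref{eq:G}, \eqref{eq:pair} and \eqref{eq:N} give
\[
\frac{\delta\kappa}{2}\lambda_z(\chi)\,\alpha\le\|\Xi'-\Xi-a\Delta\|_1\le\frac{\delta\kappa}{4}\lambda_z(\chi)\,\alpha+\frac{C\alpha}{\sqrt M}.
\]
Thus $\delta\kappa\iota/4\le C/\sqrt M$, which is false for large $M$.

Every $F$ is therefore nowhere dense. Let $\mathcal G$ be the complement of the union of all these sets, over all inputs $j$. By Step 2, it has the required property.
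\end{proof}

\begin{proof}[The proof of Corollary~\ref{cor:A}]
The states are affine in $u$. Hence $J^\eta$ is convex and continuous on the weakly compact convex set $\mathcal U\subset L^2(\mm)$, and it has a minimizer $\bar u$. By Proposition~\ref{prop:saddle}, $\bar u$ minimizes $J^\eta(\cdot;\lambda)$ for every reference measure $\lambda$. In particular, the derivative of this functional at $\bar u$ towards any $u\in\mathcal U$ is nonnegative.

If $0\le\partial_{xx}h_\gamma\le c_1I$, then
\[
h_\gamma(x)-h_\gamma(\bar x)-\langle\partial_xh_\gamma(\bar x),x-\bar x\rangle\ge\frac{1}{2c_1}|\partial_xh_\gamma(x)-\partial_xh_\gamma(\bar x)|^2 .
\]
Together with the uniform convexity of $f+\eta$, this gives, for some $c>0$,
\[
J^\eta(u;\lambda)-J^\eta(\bar u;\lambda)\ge c\int_\Gamma\Big(\|x_\gamma-\bar x_\gamma\|_2^2+\E\big|\partial_xh_\gamma(x_\gamma(T))-\partial_xh_\gamma(\bar x_\gamma(T))\big|^2\Big)\lambda(\dif\gamma).
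\]
Let $v$ be the primitive of $u-\bar u$, and let $y=x_\gamma-\bar x_\gamma$. Then
\[
\sum_jv_j(t)B^j_\gamma=y(t)-\int_0^t\partial_xb_\gamma\,y\,\dif s-\int_0^t\partial_x\sigma_\gamma\,y\,\dif W .
\]
Linear independence and the compactness of $\Gamma$ give $\|v\|_2\le C\|y\|_2$, uniformly in $\gamma$. So \eqref{eq:growth} holds. It implies that $\bar u$ is unique, and Theorem~\ref{thm:A} gives the remaining claims.
\end{proof}

\section{The proof of Theorem~\ref{thm:B}}\label{sec:B}

Write $p+a\psi=(\theta+a\psi,k,\phi)$ and $\bar\psi=\E\int_0^T\psi\,\dif t>0$. Put
\[
V(p,\lambda)=\inf_{u\in\mathcal U}\int_\Gamma\mathcal J^p(u;\gamma)\lambda(\dif\gamma),\qquad\mathbb V(p)=\max_{\lambda\in\Lambda}V(p,\lambda).
\]
By Proposition~\ref{prop:saddle}, $\mathbb V(p)$ is the robust value of \eqref{eq:pert}. Under (H2) and (H4), Gronwall's inequality shows that $\mathcal J^p(u;\gamma)$ is locally Lipschitz in $p$ for the norm $\|\theta\|_\infty+\|k\|_\infty+\|\phi\|_\infty$, uniformly in $(u,\gamma)$. It is equicontinuous in $\gamma$ when $u$ ranges over $\mathcal U$ and $p$ over a compact set. Hence $V$ is jointly continuous and $\mathbb V$ is locally Lipschitz.

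\subsection{Technical lemmas}

\begin{lem}\label{lem:der}
For $u\in\mathcal U$ define, along the state and adjoint processes of \eqref{eq:pert},
\[
D(\gamma)=-\E\int_0^T\psi\Big[\langle Q_\gamma,g_\gamma\rangle+\big\langle P_\gamma,\partial_xg_\gamma(\sigma_\gamma+\theta g_\gamma)\big\rangle\Big]\dif t .
\]
Then, for $|a|\le1$,
\begin{equation}\label{eq:taylor}
|\mathcal J^{p+a\psi}(u;\gamma)-\mathcal J^p(u;\gamma)-aD(\gamma)|\le Ca^2,
\end{equation}
where $C$ is uniform in $(u,\gamma)$ and in $p$ with $\|\theta\|_\infty$ bounded. If the switching function $\Sigma_i$ of $(u,\lambda)$ vanishes a.e. on $\{\psi>0\}$, then
\begin{equation}\label{eq:exact}
\lambda(D)=-k(0)\,\bar\psi .
\end{equation}
\end{lem}

\begin{proof}
The coefficients of the state equation are polynomials in $a$, with bounded first and second $x$-derivatives. The first two $a$-derivatives of the state therefore have uniformly bounded moments of all orders. This bounds the second $a$-derivative of the cost. By duality with the adjoint equation, the first derivative at $a=0$ is $-\E\int_0^T\psi\,\partial_\theta H_\gamma\dif t=D(\gamma)$. This proves \eqref{eq:taylor}.

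The process $\xi_k$ is an It\^o process with $\dif W$-coefficient $k(0)$. By It\^o's formula, the $\dif W$-coefficient of $\Sigma_i$ is
\[
\int_\Gamma\Big[\langle Q_\gamma,g_\gamma\rangle+\big\langle P_\gamma,\partial_xg_\gamma(\sigma_\gamma+\theta g_\gamma)\big\rangle\Big]\lambda(\dif\gamma)-k(0).
\]
By Lemma~\ref{lem:zero}, it vanishes a.e. on $\{\psi>0\}$. Multiplying by $\psi$ and integrating gives \eqref{eq:exact}.
\end{proof}

Let $\mathcal B$ be the set of parameters described in Theorem~\ref{thm:B}.

\begin{lem}\label{lem:closure}
Suppose that $p=(\theta,k,\phi)$ lies in the closure of $\mathcal B$ and has a unique reference measure. Then, as $a\to0$ from either side,
\begin{equation}\label{eq:upper}
\mathbb V(p+a\psi)\le\mathbb V(p)-a\,k(0)\bar\psi+o(|a|).
\end{equation}
\end{lem}

\begin{proof}
Take $p_l\in\mathcal B$ with $p_l\to p$. Let $u^l$ be an optimal control that is singular on $\{\psi>0\}$ for a reference measure $\lambda_l$. Let $D_l$ be the corresponding function from Lemma~\ref{lem:der}. For each fixed $a\ne0$, \eqref{eq:taylor} approximates the $D_l$ within $C|a|$ by a bounded equicontinuous family. So the $D_l$ are themselves bounded and equicontinuous.

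Along a subsequence, $D_l\to D$ uniformly and $\lambda_l\to\lambda$ weakly. By continuity of $V$, the limit $\lambda$ is the reference measure of $p$. By \eqref{eq:exact}, $\lambda(D)=-k(0)\bar\psi$.

For every $\mu\in\Lambda$, use $u^l$ as a competitor. Since $\int\mathcal J^{p_l}(u^l;\gamma)\mu(\dif\gamma)\le\mathbb V(p_l)$, we get
\[
V(p_l+a\psi,\mu)\le\mathbb V(p_l)+a\,\mu(D_l)+Ca^2 .
\]
Let $l\to\infty$, and then take for $\mu$ a reference measure $\mu_a$ of $p+a\psi$. This gives
\[
\mathbb V(p+a\psi)\le\mathbb V(p)+a\,\mu_a(D)+Ca^2 .
\]
Every limit point of $\mu_a$ as $a\to0$ is a reference measure of $p$. By uniqueness, $\mu_a(D)\to\lambda(D)$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:B}}

\begin{proof}[The proof of Theorem~\ref{thm:B}]
Suppose that $\mathcal B$ is dense in a nonempty convex open set $O\subset\mathcal P$.

\textbf{Step 1: an exact formula for the value.} We claim that, whenever $a_0>0$ and both $p=(\theta,k,\phi)$ and $p+a_0\psi$ belong to $O$,
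\begin{equation}\label{eq:value}
\mathbb V(p+a_0\psi)-\mathbb V(p)=-a_0\,k(0)\bar\psi .
\end{equation}
Choose $e_1,e_2,\ldots\in\Phi$ whose span is dense in $C(\Gamma)$. Scale them so that $\sum_lc_le_l$ converges in $\Phi$ uniformly for $c\in\mathcal Q:=[-1,1]^{\mathbb N}$. Give $\mathcal Q$ the product topology and the product of the uniform distributions. Put $p_c=(\theta,k,\phi+\sum_lc_le_l)$.

The function $\mathbb V(p_c+a\psi)$ is convex in each $c_l$, and each reference measure $\mu$ supplies the subgradient $\mu(e_l)$. A convex function of one variable is differentiable almost everywhere. By Fubini's theorem, for almost every $(a,c)$ all reference measures of $p_c+a\psi$ agree on every $e_l$, and so they coincide.

For $c$ in a neighborhood of $0$ in $\mathcal Q$, the segment $\{p_c+a\psi:0\le a\le a_0\}$ lies in $O$. For almost every such $c$, \eqref{eq:upper} holds at almost every point of this segment. The Lipschitz function $a\mapsto\mathbb V(p_c+a\psi)$ then has derivative $-k(0)\bar\psi$ almost everywhere. Hence \eqref{eq:value} holds with $p_c$ in place of $p$. The product measure has full support, so continuity gives \eqref{eq:value} at $c=0$.

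\textbf{Step 2: the contradiction.} Fix $p$ and $a_0$ as in Step 1, and let $k_N(t)=e^{-Nt}$. For each $N$ there is $\epsilon>0$ such that $p'=(\theta,k+\epsilon k_N,\phi)$ and $p'+a_0\psi$ belong to $O$. Subtracting the identities \eqref{eq:value} for $p$ and $p'$ gives
\[
a_0\,\epsilon\,\bar\psi=\big[\mathbb V(p')-\mathbb V(p)\big]-\big[\mathbb V(p'+a_0\psi)-\mathbb V(p+a_0\psi)\big].
\]
The kernel does not affect the state, and $|u_i|\le1$. The absolute value of each bracket is therefore at most
\[
\epsilon\,\E\int_0^T|\xi_{k_N}(t)|\dif t\le\frac{\epsilon T}{\sqrt{2N}} .
\]
Dividing by $\epsilon$, we obtain $a_0\bar\psi\le2T/\sqrt{2N}$ for every $N$. This contradicts $a_0\bar\psi>0$.
\end{proof}

\begin{proof}[The proof of Corollary~\ref{cor:B}]
For each open interval $I\subset(0,T)$ with rational endpoints, choose a smooth $\beta_I\ge0$ that is positive exactly on $I$. Part (i) follows from Theorem~\ref{thm:B}, applied to the countably many $\psi=\beta_I$.

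For (ii), use the countably many functions
\[
\psi(t,\omega)=\beta_I(t)\Big(\rho-\sup_{s\le t}|\omega(s)-\omega_0(s)|\Big)^+,
\]
where $\rho>0$ is rational and $\omega_0$ belongs to a countable dense subset of $\Omega$. Put $A_t=\{\sup_{s\le t}|\omega(s)-\omega_0(s)|<\rho\}$. Every nonempty open set contains some $I\times A_T$, and $\mathbb P(A_T|\mathcal F_t)>0$ on $A_t$. If the adapted process $\Sigma_i$ vanishes a.e. on $I\times A_T$, it therefore vanishes a.e. on $\{\psi>0\}$. Theorem~\ref{thm:B} excludes this for generic $p$.
\end{proof}

\appendix
\section{The proof of Lemma~\ref{lem:zero}}

By the occupation times formula, $\int_0^T1_{\{X=0\}}\nu^2\dif t=0$. Put $Y=X^+$. Tanaka's formula gives
\[
\dif Y=\mathsf b\,\dif t+\mathsf a\,\dif W+\dif A,\qquad\mathsf b=\mu1_{\{X>0\}},\quad\mathsf a=\nu1_{\{X>0\}},
\]
where $A$ is continuous, nondecreasing and integrable, and $\dif A$ is carried by $\{X=0\}$. Let $\tilde A$ be the corresponding process for $-X$. Subtracting the two formulas gives $\int_0^t1_{\{X=0\}}\mu\,\dif s=A(t)-\tilde A(t)$. By symmetry, it suffices to prove that $\dif A$ is almost surely singular with respect to $\dif t$.

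Write the Lebesgue decomposition as $\dif A=\alpha\,\dif t+\dif A^{\rm s}$, with the predictable density
\[
\alpha(t)=\limsup_{l\to\infty}l\big(A(t)-A(t-1/l)\big).
\]
By de la Vall\'ee Poussin's theorem, $\dif A^{\rm s}$ is carried by $\{\alpha=\infty\}$. Moreover $\alpha1_{\{Y>0\}}=0$ a.e.

On a product space let $W'=\rho W+\sqrt{1-\rho^2}\,\widetilde W$, where $0<\rho<1$ and $\widetilde W$ is an independent Brownian motion. All the processes above are functionals of $W$. In this appendix a prime denotes the same functional of $W'$. Put $S=Y+Y'$. On $[0,\infty)^2$ let $G(x,y)=xy/(x+y)$, with $G(0,0)=0$.

\textbf{Step 1.} Away from the origin, $\partial_xG=y^2/(x+y)^2$ and $\partial_yG=x^2/(x+y)^2$ lie in $[0,1]$. The second-order term in It\^o's formula for $G$ is
\begin{equation}\label{eq:concave}
-\frac{y^2\mathsf a^2+x^2\mathsf a'^2-2\rho\,xy\,\mathsf a\mathsf a'}{(x+y)^3}\le-(1-\rho)\frac{y^2\mathsf a^2+x^2\mathsf a'^2}{(x+y)^3}.
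\end{equation}
Apply the formula to $G(Y+\epsilon,Y'+\epsilon)$, take expectations, and let $\epsilon\downarrow0$. Fatou's lemma gives
\begin{equation}\label{eq:Z}
Z:=1_{\{S>0\}}\frac{Y'^2\mathsf a^2+Y^2\mathsf a'^2}{S^3}\in L^1(\dif t\otimes\mathbb P).
\end{equation}

\textbf{Step 2.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$. Put $\chi_N(s)=\chi(N^{-1}\log s)$ and $\chi_N(0)=0$. Then
\[
s|\partial_s\chi_N|+s^2|\partial_s^2\chi_N|\le\frac CN1_{[e^{-2N},1]}(s).
\]
Apply It\^o's formula to $G_N(Y,Y')$, where $G_N(x,y)=G(x,y)\chi_N(x+y)$. The first derivatives of $G_N$ lie in $[0,1+C/N]$. Also $\partial_xG_N(0,y)\le1_{\{y>0\}}$, and symmetrically in the other variable.

By \eqref{eq:concave}, the second-order term in which $\chi_N$ is not differentiated is nonpositive. Since $G\le\min(x,y)$, the remaining second-order terms are bounded by
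\[
\frac CN\,\frac{(Y'|\mathsf a|+Y|\mathsf a'|)(|\mathsf a|+|\mathsf a'|)}{S^2}1_{\{e^{-2N}\le S\le1\}}
\le\frac CN\sqrt{2Z}\,\frac{|\mathsf a|+|\mathsf a'|}{\sqrt S}1_{\{e^{-2N}\le S\le1\}} .
\]
The local times $L^x_T$ of $X$ satisfy $\sup_x\E L_T^x<\infty$. Hence
\[
\E\int_0^T\frac{\mathsf a^2}{S}1_{\{e^{-2N}\le S\le1\}}\dif t\le\int_0^1\frac{\E L^x_T}{x\vee e^{-2N}}\dif x\le CN,
\]
and the same bound holds for $\mathsf a'$. By \eqref{eq:Z} and the Cauchy--Schwarz inequality, the remaining terms have $L^1$ norm $O(N^{-1/2})$ for fixed $\rho$. Letting $N\to\infty$, we obtain, for $t_1<t_2$ and $F\in\mathcal F_{t_1}$,
\begin{equation}\label{eq:coupled}
\E\Big[1_F\,G(Y,Y')\Big|_{t_1}^{t_2}\Big]\le\E\Big[1_F\int_{t_1}^{t_2}\Big((|\mathsf b|+|\mathsf b'|)\dif t+1_{\{Y'>0\}}\dif A+1_{\{Y>0\}}\dif A'\Big)\Big].
\end{equation}

\textbf{Step 3.} Let $\rho\uparrow1$. For every integrable functional $\Psi$, we have $\Psi(W')\to\Psi(W)$ in $L^1$, by approximation with bounded continuous functionals. In particular, $G(Y(t),Y'(t))\to Y(t)/2$ in $L^1$. Also $1_{\{Y'(t)>0\}}\to1_{\{Y(t)>0\}}$ in probability. By symmetry and dominated convergence,
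\[
\E\int_0^T1_{\{Y>0\}}\alpha'\dif t=\E\int_0^T1_{\{Y'>0\}}\alpha\,\dif t\longrightarrow\E\int_0^T1_{\{Y>0\}}\alpha\,\dif t=0 .
\]
Thus \eqref{eq:coupled} yields
\[
\tfrac12\E\big[1_F(Y(t_2)-Y(t_1))\big]\le2\,\E\Big[1_F\int_{t_1}^{t_2}\big(|\mathsf b|\dif t+\dif A^{\rm s}\big)\Big].
\]
Inserting the equation for $Y$, we find
\[
\E\int_0^T1_R\,\alpha\,\dif t\le5\,\E\int_0^T1_R\big(|\mathsf b|\dif t+\dif A^{\rm s}\big)
\]
for $R=(t_1,t_2]\times F$. Both sides are finite measures in $R$, so the inequality extends to all predictable sets. For $R=\{Y=0,\ \alpha<\infty\}$, the right side is zero and the left side is $\E\int_0^T\alpha\,\dif t$. Hence $\alpha=0$ a.e. \qed

\end{document}
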